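\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Computational Price of Sparse Factor Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components can be made sparse by selecting a common set of variables, or by asking for a rotation of the loadings with few nonzero entries. For selection, polynomial-time estimators attain the minimax rate once the sample is large. We show that this fails for rotation. Suppose that each of $r$ factors involves at most $s$ variables, and each variable at most $k\le\min(s,r^{1/2})$ factors. In high dimensions, with polynomially related parameters and up to logarithms, the minimax risk for the principal subspace is $rs/n$, while the best polynomial-time risk is $krs/n$ under a partite planted biclique hypothesis. The gap holds with a unit eigengap at every large polynomial sample size, and a thresholding algorithm based on leverage scores attains the second rate. For oblique loadings, the ordinary planted clique hypothesis gives a polynomial gap with three variables per factor. With $r^{1/2}$ variables per factor among $2r$, it implies that no efficient estimator improves on classical principal component analysis by more than logarithmic factors.
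\end{abstract}

\section{Introduction}

Factor models summarize $p$ variables by $r$ scores, and sparsity of the $p\times r$ loading matrix $S$ is the usual way to keep the scores accurate and interpretable. \citet{She17} distinguishes two forms of it. \emph{Selective} factor extraction limits the number of nonzero rows of $S$, which does not change when the factors are rotated. \emph{Sparse} factor extraction limits the number of nonzero entries, and so asserts that some rotation is sparse. This is the premise of varimax and related methods. \citet{VL13} make a similar distinction between row and column sparsity. The second form promises much more: $r$ factors on $s$ variables each have $rs$ parameters, whereas the selective model on the same variables has up to $r^2s$. She proves oracle inequalities for global minimizers in the selective model and gives descent algorithms for both forms. The paper also suggests, without pursuing the matter, that efficient algorithms may fall short of minimax accuracy.

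The known computational barrier for sparse principal components is a threshold in the sample size. For one component with a fixed eigengap, consistent estimation is possible with about $s\log p$ observations, but planted clique reductions indicate that efficient methods need about $s^2$ \citep{BR13,WBS16,GMZ17,BB19}. With enough data the barrier disappears, and polynomial-time procedures become rate optimal. This is true for one component and for selective models of growing rank \citep{Ma13,CMW13,WBS16}.

Less is known when the sparse rotation is unknown and $r$ is large. \citet{VL13} conjectured the minimax rate $rs\log p/n$, reasoning that well-separated eigenvectors can be estimated one at a time. Efficient methods that find a sparse rotation assume additional structure, such as independent random loadings \citep{RZ23} or pure variables \citep{BBNW20}. Finding a sparsest basis is NP-hard \citep{CP86}, but an estimator of the subspace does not have to find one. Computational gaps in the rate itself occur in other problems, for example in regression with ill-conditioned designs when the estimator must be sparse \citep{ZWJ14}.

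We show that the cost of the unknown rotation does not disappear with more data, and we determine its size over a wide range. First, we give a polynomial-time estimator with risk of order $krs\log(np)/n$, where $k$ bounds the number of factors per variable. Second, we prove a matching lower bound for all polynomial-time estimators when $k\le\min(s,r^{1/2})$. It holds in the Gaussian spiked model with orthonormal loadings, and a version of it needs only the ordinary planted clique hypothesis. To our knowledge, earlier reductions do not give a gap for principal subspaces that survives both a fixed eigengap and a large sample. Third, we show that for oblique loadings a polynomial gap appears with three variables per factor, although there is none with two. The lower bound for orthogonal loadings carries over to sparse reduced rank regression at any signal strength.

We write $\|A\|_F$, $\|A\|_2$ and $\|A\|_0$ for the Frobenius norm, the spectral norm and the number of nonzero entries of $A$. The trace inner product is $\langle A,B\rangle$ and the entrywise product is $A\circ B$. For an orthogonal projection $P$, let $P^\perp=I-P$. Throughout, $p\ge2$ and $L=\lceil\log_2p\rceil$. Constants $C$, $c$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend at most on the fixed numbers $\kappa$ and $\epsilon$ introduced below.

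\section{Sparse Factor Models}

\subsection{Three measures of sparsity}

We observe $n$ independent vectors from $\mathcal N(0,I_p+\Gamma)$. The matrix $\Gamma$ is positive semidefinite of rank $r$, and its nonzero eigenvalues lie in $[1/\kappa,\kappa]$ for a known constant $\kappa\ge1$. Thus no factor is weak. The target is the projection $\Pi$ onto the column space of $\Gamma$, and the risk over a class $\cG$ is
\[
\cR(\hat\Pi,\cG)=\sup_{\Gamma\in\cG}\EE\|\hat\Pi-\Pi\|_F^2 .
\]
An estimator may be any $p\times p$ matrix. It need not be sparse or a projection.

Let $\cG(d,s,k)$ consist of those $\Gamma$ that equal $SS^\tran$ for some $S\in\mathbb R^{p\times r}$ with at most $d$ nonzero entries in total, at most $s$ in each column and at most $k$ in each row. We always take $d\le rs$, which loses nothing. Let $\cG_\perp(d,s,k)$ be the subclass with $S^\tran S=I$. The constraint $\|S\|_0\le d$ is the one used by \citet{She17}. Taking $d=rs$ and $k=r$ in $\cG_\perp$ gives the column-sparse subspaces of \citet{VL13}. We call $k$ the overlap.

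For oblique loadings, let $\cG_{\rm ob}(s)$ be the set of projections onto $r$-dimensional subspaces that are spanned by vectors with at most $s$ nonzero entries each. Here $\Gamma=S(S^\tran S)^{-1}S^\tran$, so the factors are correlated.

\subsection{Error rates without computational constraints}

The following benchmark comes from standard entropy and testing arguments.

\begin{theorem}\label{thm:minimax}
(i) There are estimators with
\[
\cR\{\hat\Pi,\cG(d,s,k)\}\lesssim \frac{d\log(np)}{n},\qquad
\cR\{\hat\Pi,\cG_{\rm ob}(s)\}\lesssim \frac{rs\log(np)}{n}.
\]
(ii) If $2r\le d\le p$ and $n\ge\max(s,4)$, every estimator has $\cR\{\hat\Pi,\cG_\perp(d,s,k)\}\gtrsim d/n$.
\end{theorem}

Statistically, each nonzero loading costs about $1/n$, and neither the overlap nor the unknown rotation matters. The estimators in part (i) search exponentially many candidates.

\section{Computation}

\subsection{Thresholding with leverage scores}

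We estimate $\Gamma$ without looking for the sparse rotation. Let $\nu_i$ be the number of nonzero entries in row $i$ of $\Gamma$, and let $\ell_i=\Pi_{ii}$ be the leverage of variable $i$. Thresholding the sample covariance matrix \citep{BL08} pays about $1/n$ for each nonzero entry of $\Gamma$. Low rank allows a saving. After projection onto the tangent space of the rank-$r$ matrices at $\Gamma$, the noise in entry $(i,j)$ has variance of order $(\ell_i+\ell_j)/n$ at most. We therefore alternate between estimating this tangent space and thresholding at the reduced noise level. Entry-dependent thresholds go back to \citet{CL11}, and the refinement of a pilot subspace follows \citet{Ma13} and \citet{CMW13}.

Let $\Theta(x;\lambda)=\mathrm{sgn}(x)(|x|-\lambda)_+$ denote soft thresholding.

\begin{algo}\label{alg}
Take disjoint batches of observations of sizes $n_0=\lfloor n/2\rfloor$ and $n_t=\lfloor n/\{4(L+1-t)^2\}\rfloor$ for $t=1,\ldots,L$. Let $\hat\Sigma_t$ be the matrix of sample second moments of batch $t$. Put $G_t=\hat\Sigma_t-I$, $\lambda_t=8(1+\kappa)\{\log(np)/n_t\}^{1/2}$ and $\delta=1/(32\kappa^3)$.
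\begin{enumerate}
\item Set $\Gamma_0=\Theta(G_0;\lambda_0)$, entrywise.
\item For $t=1,\ldots,L$:
\begin{enumerate}
\item let $P$ project onto the $r$ leading eigenvectors of $\Gamma_{t-1}$;
\item set $Z=G_t-P^\perp G_tP^\perp$ and $\tilde Z_{ij}=\Theta\{Z_{ij};\lambda_t(P_{ii}^{1/2}+P_{jj}^{1/2})\}$;
\item clip the eigenvalues of $\tilde Z-\Gamma_0$ to $[-\delta,\delta]$ and add $\Gamma_0$, giving $\Gamma_t$.
\end{enumerate}
\item Output the projection $\hat\Pi$ onto the $r$ leading eigenvectors of $\Gamma_L$.
\end{enumerate}
\end{algo}

The algorithm uses $O(\log p)$ eigendecompositions and does not need to know $d$, $s$ or $k$.

\subsection{An error bound}

\begin{theorem}\label{thm:upper}
Let $\nu=\max_i\nu_i$ and $D(\Gamma)=\sum_{i=1}^p\ell_i\nu_i$. If $n\ge C\nu^2\log^3(np)$ for a large enough $C$, then Algorithm \ref{alg} satisfies
\[
\EE\|\hat\Pi-\Pi\|_F^2\lesssim D(\Gamma)\log(np)/n .
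\]
\end{theorem}

In a selective model with $J$ relevant variables, $D(\Gamma)\le Jr$, the number of loadings. For sparse factors $D(\Gamma)$ can exceed that number. If row $i$ of $S$ has $k_i$ nonzero entries, then $\nu_i\le k_is$. Since $\ell_i\le1$ and $\sum_i\ell_i=r$, every $\Gamma\in\cG(d,s,k)$ has $\nu\le\min(ks,d)$ and
\begin{equation}\label{eq:omega}
D(\Gamma)\le s\min(rk,d)=\omega d,\qquad\text{where}\quad \omega=\frac{rs\bar k}{d},\quad \bar k=\min(k,d/r).
\end{equation}
The bound for Algorithm \ref{alg} is thus $\omega$ times the minimax bound. Always $\omega\le s$, and $\omega=\min(k,s)$ when $d=rs$.

For comparison, take $d=rs$. Selection followed by principal component analysis gives the rate $rs(r+\log p)/n$, and covariance thresholding gives $rs^2\log p/n$. Theorem \ref{thm:upper} replaces the excess factors $r$ and $s$ by the overlap $k$. In particular, with bounded overlap the minimax rate is attainable up to a logarithm, even when eigenvalues coincide.

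\section{Computational Lower Bounds}

\subsection{Hardness hypotheses}

Algorithms may be randomized and nonuniform. As is customary in this literature, we treat real arithmetic and Gaussian sampling as exact; see \citet{MW15} for discretization. Call a sequence of testing problems \emph{hard} if, for every polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

\begin{hypothesis}[Planted clique]\label{hyp:pc}
If $K=o(N^{1/2})$, it is hard to distinguish the random graph $G(N,1/2)$ from the same graph with a clique planted on $K$ uniformly chosen vertices.
\end{hypothesis}

The second hypothesis concerns an $N_1\times N_2$ matrix of independent fair bits, whose columns are divided into $b$ known parts of equal size. Under the alternative, all entries in $\mathcal A\times\mathcal B$ are set to one. Here $\mathcal A$ is a uniform set of $a$ rows, and $\mathcal B$ contains one uniform column from each part.

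\begin{hypothesis}[Partite planted biclique]\label{hyp:pb}
This problem is hard if $a=o(N_1^{1/2})$, $b=o(N_2^{1/2})$, and $N_1$, $N_2$ are polynomially related.
\end{hypothesis}

Hypothesis \ref{hyp:pb} is the $k$-part bipartite planted clique conjecture of \citet[Conjecture 2.3]{BB20}, who discuss the evidence for it.

\subsection{Orthogonal loadings}

Fix $\epsilon>0$, as small as we please, and let all parameters vary with $p\to\infty$.

\begin{theorem}\label{thm:lower}
Assume $r,s\ge p^\epsilon$, $k\ge2L$, $4rL\le d\le rs$ and $ds^3\le n\le p^{1/\epsilon}$. Every polynomial-time estimator satisfies the following for all large $p$.

(i) Under Hypothesis \ref{hyp:pc}, if $p\ge2r$, then
\[
\cR\{\hat\Pi,\cG_\perp(d,s,k)\}\gtrsim\frac{r}{nL}\min\{s,(r/L)^{1/2}\}.
\]

(ii) Under Hypothesis \ref{hyp:pb}, if $\omega\ge p^\epsilon$ and $p\ge d+(\bar ks)^2L$, then
\[
\cR\{\hat\Pi,\cG_\perp(d,s,k)\}\gtrsim\frac{d}{nL}\min\{\omega,(r/L)^{1/2}\}.
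\]
\end{theorem}

Some upper limit on $n$ is unavoidable, because the running time may be polynomial in $n$. Theorems \ref{thm:minimax}--\ref{thm:lower} and \eqref{eq:omega} together give our main conclusion.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower}(ii), suppose that $\omega\le r^{1/2}$ and $n\ge d^3$. Over both $\cG(d,s,k)$ and $\cG_\perp(d,s,k)$, and up to powers of $\log p$, the minimax risk is $d/n$ and the smallest risk of a polynomial-time estimator is $\omega d/n$.
\end{corollary}

Three cases illustrate the result. When $d=rs$ and $k\le\min(s,r^{1/2})$, the price of polynomial time is the overlap $k$. For column-sparse subspaces with $s\le r^{1/2}$, the best efficient rate is $rs^2/n$, so the rate conjectured by \citet{VL13} is out of reach of efficient estimators. Finally, let $d=4rL$ and $s\le r^{1/2}$, so that the average factor has only logarithmically many variables. The price is then $s$, and part (i) gives the matching lower bound from the ordinary planted clique hypothesis.

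The reason that more data do not help is as follows. The span of the first $r$ coordinates has many sparse orthonormal bases, and all give the same covariance matrix. Choose one in secret, and add to each basis vector about $s$ loadings on other variables, of a size proportional to $n^{-1/2}$. The perturbation is sparse in the secret basis. In the observed coordinates, each of its entries is spread over about $\omega$ positions, all below the noise level, and these positions form bicliques. Increasing $n$ only rescales this problem.

\subsection{Oblique loadings}

For a single component, bounded sparsity makes exhaustive search efficient. For orthogonal loadings, \eqref{eq:omega} bounds the price by $s$. With oblique loadings, bounded sparsity no longer bounds the price.

\begin{theorem}\label{thm:oblique}
Assume $p^\epsilon\le r\le p/2$ and $r^4\le n\le p^{1/\epsilon}$. The following hold for all large $p$.

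(i) Under Hypothesis \ref{hyp:pc}, if $3\le s\le r^{1/2}$, every polynomial-time estimator has
\[
\cR\{\hat\Pi,\cG_{\rm ob}(s)\}\gtrsim \frac{sr^{3/2}}{nL^5}.
\]

(ii) Some polynomial-time estimator has $\cR\{\hat\Pi,\cG_{\rm ob}(2)\}\lesssim pL/n$.
\end{theorem}

Take $p=2r$ and ignore logarithms. With two variables per factor, the rate $r/n$ is attained efficiently. With three, the minimax rate is still $r/n$, but efficient estimators incur at least $r^{3/2}/n$. With $s=r^{1/2}$, the lower bound equals the risk $rp/n$ of classical principal component analysis. Sparsity then reduces the minimax risk by a factor of at least $r^{1/2}$, and no efficient estimator realizes any polynomial part of this gain. The sparse bases in the proof are ill-conditioned, although every eigenvalue of the covariance matrix is $1$ or $2$.

\section{Sparse Reduced Rank Regression}

The supervised model of \citet{She17} is $Y=XB+E$ with $B=SV^\tran$, where $S$ is sparse and $V$ has orthonormal columns. Take $r$ responses and independent $\mathcal N(0,\sigma^2)$ errors. For $\theta>0$, let $\mathcal C_\theta$ be the set of such $B$ for which $S$ obeys the sparsity bounds $d$, $s$, $k$ and has orthogonal columns with norms in $[\theta\sigma,(\theta+s)\sigma]$.

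\begin{theorem}\label{thm:reg}
Assume Hypothesis \ref{hyp:pb}, and let $p,r,d,s,k$ be as in Theorem \ref{thm:lower}(ii). Let $X\in\mathbb R^{n\times p}$, with $p\le n\le p^{1/\epsilon}$, have all its singular values in $[1/\kappa,1]$. For any sequence $\theta>0$, every polynomial-time estimator satisfies, for all large $p$,
\[
\sup_{B\in\mathcal C_\theta}\EE\|X\hat B-XB\|_F^2\gtrsim\frac{\sigma^2d}{L}\min\{\omega,(r/L)^{1/2}\}.
\]
\end{theorem}

For polynomially bounded $\theta$, least squares over a fine net of $\mathcal C_\theta$ has prediction error of order $\sigma^2(d+r^2)L$. When $d\ge r^2$, the gap is therefore as large as in the unsupervised problem, even for an orthonormal design and very strong factors.

\section{Discussion}

\citet{She17} argues for joint row sparsity on the grounds of dimension reduction. Our results add a computational distinction. Once the factors are strong, the statistical gain from selection is available in polynomial time. Part of the further gain from a sparse rotation is not, and the overlap determines how much.

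The lower bounds are minimax statements. They come from neighbourhoods of subspaces with many sparse bases, and so they do not conflict with guarantees that assume an identifiable rotation or separated sparse eigenvectors.

Three questions remain open. For $\omega>r^{1/2}$, we know only that the price lies between $r^{1/2}$ and $\omega$, up to logarithms. For oblique loadings with $3\le s\ll r^{1/2}$, we have no matching upper bound. Finally, Theorem \ref{thm:lower}(ii) uses the known partition of the columns to make overlapping factors exactly orthogonal, and we do not know whether Hypothesis \ref{hyp:pc} would suffice.

\appendix
\section{Proofs of Theorems}

We use two standard facts. Let $W=\hat\Sigma-\Sigma$ be the error of the sample second moments of $m$ observations from $\mathcal N(0,\Sigma)$, where $\|\Sigma\|_2\le1+\kappa$. Bernstein's inequality for weighted chi-squared variables gives, for any fixed symmetric $A$ and $x>0$,
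\begin{equation}\label{eq:conc}
\EP\left[|\langle A,W\rangle|>2(1+\kappa)\{\|A\|_F(x/m)^{1/2}+\|A\|_2\,x/m\}\right]\le2e^{-x}.
\end{equation}
Next, if $\Sigma\succeq I$ and $\|\Sigma'-\Sigma\|_2\le1/2$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\{\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma)\}\le\|\Sigma'-\Sigma\|_F^2/2,
\end{equation}
because $x-\log(1+x)\le x^2$ for $|x|\le1/2$. In the proofs, $E$ denotes a matrix of independent $\mathcal N(0,1)$ entries whose size is clear from the context.

\subsection{Proof of Theorem \ref{thm:minimax}}

(i) We first find a finite subset $\mathcal F$ of each class that approximates every member within $C/n$ in Frobenius norm. For $\cG(d,s,k)$, group the matrices $S$ by their support and by their entries rounded to multiples of $1/(np)$, and keep one from each group. This gives $\log|\mathcal F|\lesssim d\log(np)$.

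For $\cG_{\rm ob}(s)$, fix one of the at most $p^{rs}$ support patterns of a basis $S$. Then $\Gamma_{ij}=f_{ij}(S)/f(S)$, where $f=\det(S^\tran S)>0$ and the $f_{ij}$ are polynomials of degree at most $2r$ in $rs$ variables. Consider the polynomials $f_{ij}-tf/(np)$ for integers $|t|\le np$. Two bases that give them the same signs have projections within $1/n$ of each other. By the bound of \citet{W68}, in the form of \citet{GJ95}, $m\ge v$ polynomials of degree at most $g$ in $v$ real variables have at most $(8egm/v)^v$ sign vectors in $\{-1,0,1\}^m$. Keeping one basis for each sign vector gives $\log|\mathcal F|\lesssim rs\log(np)$.

Let $\hat\Gamma$ be the element of $\mathcal F$ nearest to $\hat\Sigma-I$, and $\Gamma'$ the one nearest to $\Gamma$. Then
\[
\|\hat\Gamma-\Gamma\|_F^2\le\|\Gamma'-\Gamma\|_F^2+2\langle W,\hat\Gamma-\Gamma'\rangle .
\]
Differences of elements of $\mathcal F$ have spectral norm at most $\kappa$. Hence \eqref{eq:conc} and a union bound give $\|\hat\Gamma-\Gamma\|_F^2\lesssim(\log|\mathcal F|+1+x)/n$ with probability at least $1-2e^{-x}$. If $\hat\Pi$ projects onto the column space of $\hat\Gamma$, then
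\[
\|\hat\Pi-\Pi\|_F^2=2\|\hat\Pi^\perp\Pi\|_F^2\le2\kappa^2\|\hat\Pi^\perp\Gamma\|_F^2\le2\kappa^2\|\hat\Gamma-\Gamma\|_F^2 .
\]
Integrating over $x$ proves the claim.

(ii) Put $m=\lfloor d/r\rfloor$ and $\tau=1/(4n^{1/2})$. Give the columns of $S$ disjoint supports of size $m$, with first entry $\{1-(m-1)\tau^2\}^{1/2}$ and the others $\pm\tau$. Each of the $r(m-1)$ signs determines its own entry of $\Pi$, which changes by at least $\tau$ when the sign is flipped. A flip changes $\Gamma$ by at most $4\tau$ in Frobenius norm. By \eqref{eq:kl}, the divergence between the two samples is at most $1/2$. Assouad's lemma gives a risk of at least $cr(m-1)\tau^2\gtrsim d/n$.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\Omega$ be the support of $\Gamma$, $W_t=G_t-\Gamma$ and $\Delta_t=\|\Gamma_t-\Gamma\|_F$. The condition on $n$ ensures $n_t\ge4\log(np)$. By \eqref{eq:conc}, for vectors $u,v$ independent of batch $t$,
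\[
|u^\tran W_tv|\le\lambda_t\|u\|_2\|v\|_2
\]
except with probability $2(np)^{-4}$. Apply this for $t=0$ to all pairs $(e_i,e_j)$ of coordinate vectors. For $t\ge1$ apply it to $(Pe_i,e_j)$ and $(P^\perp e_i,Pe_j)$, where $P$ is the projection in Step 2(a), which depends only on earlier batches. The loss never exceeds $2p$, so the event that any of these bounds fails contributes at most $C/n$ to the risk. As $D(\Gamma)\ge1$, we may assume that they all hold.

Then $\Gamma_0-\Gamma$ is supported on $\Omega$, with entries at most $2\lambda_0$ in absolute value. Hence $\Delta_0\le2\lambda_0p$ and $\|\Gamma_0-\Gamma\|_2\le2\lambda_0\nu\le\delta$. Step 2(c) is the Frobenius projection onto the convex set of symmetric $G$ with $\|G-\Gamma_0\|_2\le\delta$, and this set contains $\Gamma$. Therefore $\|\Gamma_t-\Gamma\|_2\le2\delta$ for all $t$, and $\Delta_t\le\|\tilde Z-\Gamma\|_F$.

Consider iteration $t$. The $p-r$ trailing eigenvalues of $\Gamma_{t-1}$ are at most $2\delta\le1/(2\kappa)$ in absolute value. The $\sin\theta$ theorem of \citet{DK70} gives
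\[
\|P^\perp\Pi\|_2\le4\kappa\delta,\qquad 2^{-1/2}\|P-\Pi\|_F=\|P^\perp\Pi\|_F\le2\kappa\Delta_{t-1}.
\]
It follows that $\|P^\perp\Gamma P^\perp\|_F\le8\kappa^3\delta\Delta_{t-1}=\Delta_{t-1}/4$. Now
\[
Z=\Gamma-P^\perp\Gamma P^\perp+(PW_t+P^\perp W_tP),
\]
and entry $(i,j)$ of the last term is bounded by the threshold $\tau_{ij}=\lambda_t(P_{ii}^{1/2}+P_{jj}^{1/2})$. Since $\Theta$ is $1$-Lipschitz in its first argument,
\[
|\tilde Z_{ij}-\Gamma_{ij}|\le|(P^\perp\Gamma P^\perp)_{ij}|+2\tau_{ij}1_{(i,j)\in\Omega}.
\]
Moreover,
\[
\Big(\sum_{\Omega}\tau_{ij}^2\Big)^{1/2}\le2\lambda_t\Big(\sum_i\nu_i\|Pe_i\|_2^2\Big)^{1/2}\le2\lambda_t\{D(\Gamma)^{1/2}+\nu^{1/2}\|P-\Pi\|_F\}.
\]
The condition on $n$ makes $12\kappa\lambda_t\nu^{1/2}\le1/4$. Combining the last three bounds gives
\[
\Delta_t\le\Delta_{t-1}/2+4\lambda_tD(\Gamma)^{1/2}.
\]
Because $2^L\ge p$ and $\lambda_{L-j}\lesssim(j+1)\{\log(np)/n\}^{1/2}$, iteration yields $\Delta_L^2\lesssim D(\Gamma)\log(np)/n$. One more use of the $\sin\theta$ theorem completes the proof.

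\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\eta=1/(3n^{1/2})$. For $M\in\mathbb R^{(p-r)\times r}$, let $\Pi_M$ be the projection onto $\{(z,\eta Mz):z\in\mathbb R^r\}$. The first lemma turns an estimator of $\Pi_M$ into an estimator of $M$ at unit noise level.

\begin{lemma}\label{lem:embed}
Let $n\ge r$ and $\gamma\le1$. Any polynomial-time $\hat\Pi$ yields a polynomial-time estimator $\hat M$, based on $M+E$, with the following property. Whenever $\|M^\tran M\|_F^2\le\gamma n$,
\[
\|\hat M-M\|_F\le1+30\,[\,n\cR(\hat\Pi,\{\Pi_M\})\,]^{1/2}
\]
with probability at least $0.99-\gamma^{1/2}-e^{-n/2}$.
\end{lemma}

The second says that one signed biclique cannot be estimated, even crudely. Put $\mu=1/(9L^{1/2})$.

\begin{lemma}\label{lem:hard}
Let $a,b\ge p^c$, $N_1=a^2L\le p$ and $N_2=b^2L\le p$. Assume one of the following:

(a) Hypothesis \ref{hyp:pc} holds, $a=b$, and $\mathcal A$, $\mathcal B$ are independent uniform sets of $b$ rows and $b$ columns;

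(b) Hypothesis \ref{hyp:pb} holds, and $\mathcal A$, $\mathcal B$ are distributed as in that hypothesis.

Let $\Xi$ be an $N_1\times N_2$ sign matrix that is independent of $(\mathcal A,\mathcal B)$ and can be sampled in polynomial time. Let $H=\mu\,\Xi\circ(1_{\mathcal A}1_{\mathcal B}^\tran)$. For every polynomial-time $\hat H$ based on $\Xi$ and $H+E$, and all large $p$, the event
\begin{equation}\label{eq:crude}
|\langle\hat H-H,H\rangle|\le\|H\|_F^2/2,\qquad\|\hat H-H\|_F^2\le\|H\|_F^4/(400L)
\end{equation}
has probability less than $0.95$.
\end{lemma}

We shall hide $H$ among $T$ exchangeable blocks of size $a\times b$, each of which perturbs $h$ factors.

\medskip\noindent\emph{Step 1: parameters.}
For part (i), let $h=1$, let $a=b$ be the largest power of two not exceeding $\min[s/2,\{r/(4L)\}^{1/2}]$, and let $T=\lfloor r/(2b)\rfloor$.

For part (ii), let $b$ be the largest power of two not exceeding $\min[\omega/2,\{r/(4L)\}^{1/2}]$, and $h$ the largest power of two not exceeding $\min(b,\bar k/2)$. Put $a=\lfloor\min(hs,d)/8\rfloor$ and $T=\lceil d/(64a)\rceil$.

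In both cases, for large $p$, we have $a,b\ge p^{\epsilon/3}$ and
\begin{equation}\label{eq:params}
\begin{gathered}
h\le\min(b,\bar k/2),\qquad b\le s/2,\qquad Ta\le d/4,\\
N_2\le r/4,\qquad N_1+Ta\le p-r,\qquad (T-1)b\le r/2 .
\end{gathered}
\end{equation}
Only the last inequality in part (ii) needs comment. If $hs>d$, then $T=1$. Otherwise $a\ge hs/16$, so $(T-1)b\le db/(4hs)$. When $h=b$, this is at most $r/4$. When $h<b$, we have $h>\bar k/4$, and it is at most $d\omega/(2\bar ks)=r/2$. Note also that \eqref{eq:params} implies $Tb\le3r/4$.

\medskip\noindent\emph{Step 2: a random matrix $M$.}
Define an orthogonal $b\times b$ matrix $R=(R_1,\ldots,R_b)$ as follows. Split its rows into $h$ groups of size $b/h$. The first $h$ columns are constant on each group, with values $\pm b^{-1/2}$ given by a Hadamard matrix of order $h$. The other columns are the nonconstant Haar wavelets on the separate groups. Each row of $R$ has $h+\log_2(b/h)\le h+L$ nonzero entries.

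A \emph{block} is an $a\times b$ matrix whose rows are $\mu b^{1/2}R_j^\tran$, with labels $j$ drawn independently and uniformly from $\{1,\ldots,h\}$. In part (ii), draw such a label $j$ for each row of $\Xi$, and set its entries in the $t$th part of the columns equal to $b^{1/2}R_{tj}$. Since $\mathcal B$ meets each part once, $H$ restricted to $\mathcal A\times\mathcal B$ is a block. In part (i), take all signs positive. The same conclusion then holds without a partition.

Place $H$ and $T-1$ further independent blocks along the diagonal of a $(p-r)\times r$ zero matrix; they fit by \eqref{eq:params}. Permute the rows and the columns uniformly at random, and call the result $M$. Given $H+E$, we can generate $M+E$ by supplying fresh noise outside the position of $H$.

\medskip\noindent\emph{Step 3: $\Pi_M$ belongs to the class.}
With probability $1-o(1)$, no label occurs more than $s/2$ times in any block. This is certain in part (i). In part (ii), each count is binomial with mean at most $s/8$, so the failure probability is at most $Th(e/4)^{s/2}$. We work on this event.

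Let $V$ be the orthogonal $r\times r$ matrix that equals $R$ on the columns of each block and the identity on the zero columns of $M$. A row of $M$ with label $j$ is orthogonal to every column of $V$ except its own copy of $R_j$. Hence $MV$ has $Ta$ nonzero entries, all equal to $\mu b^{1/2}$, with at most one in each row and at most $s/2$ in each column. The columns of
\[
\begin{pmatrix}V\\ \eta MV\end{pmatrix}
\]
are therefore orthogonal, and they span the range of $\Pi_M$. This matrix has at most $b+s/2\le s$ nonzero entries in each column, at most $h+L\le k$ in each row, and at most $r(h+L)+Ta\le d$ in total. Normalizing its columns shows that $\Pi_M\in\cG_\perp(d,s,k)$. Also
\[
\|M^\tran M\|_F^2\le\|M\|_2^2\|M\|_F^2\le(\mu^2bs)(\mu^2bd)\le\mu^4n .
\]

\medskip\noindent\emph{Step 4: $M$ cannot be estimated.}
Put $\rho=T\|H\|_F^2/800=\mu^2Tab/800$. We claim that every polynomial-time $\hat M$ based on $M+E$ satisfies
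\begin{equation}\label{eq:claim}
\EP(\|\hat M-M\|_F^2\le\rho)<0.98\qquad\text{for all large }p .
\end{equation}
Suppose otherwise. Undo the permutations and let $\hat H$ be the part of $\hat M$ in the position of $H$. The blocks are independent and identically distributed, the permutations are uniform, and $\hat M$ sees only $M+E$. So, given $(M,\hat M)$, the block that came from $H$ is uniform among the $T$ blocks. The other $N_2-b$ columns of $H$ form a uniform subset of the zero columns of $M$, which number at least $r/4$.

Apply Markov's inequality to the error in each of these two sets of columns. With probability at least $0.96$, the squared error is at most $100\rho/T=\|H\|_F^2/8$ in the first set, and at most $400\rho N_2/r\le bL\|H\|_F^2/2$ in the second. The first bound and the Cauchy--Schwarz inequality give the first part of \eqref{eq:crude}. Together the two bounds give
\[
\|\hat H-H\|_F^2\le bL\|H\|_F^2\le\|H\|_F^4/(400L),
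\]
since $\|H\|_F^2=\mu^2ab$ and $a/L^3\to\infty$. This contradicts Lemma \ref{lem:hard} and proves \eqref{eq:claim}.

Finally, suppose that $n\cR\{\hat\Pi,\cG_\perp(d,s,k)\}\le\rho/3600$ for infinitely many $p$. Since $\rho\to\infty$, Step 3 and Lemma \ref{lem:embed} with $\gamma=\mu^4$ give $\|\hat M-M\|_F^2\le\rho$ with probability at least $0.99-o(1)$, contrary to \eqref{eq:claim}. It remains to note that $\rho\gtrsim rb/L$ in part (i) and $\rho\gtrsim db/L$ in part (ii).

\subsection{Proof of Theorem \ref{thm:oblique}}

(i) The blocks are now allowed to overlap. Put
\[
a=b=\lfloor\{r/(4L)\}^{1/2}\rfloor,\qquad N=b^2L\le r/4,\qquad T=\left\lfloor\frac{s}{r^{1/2}}\,\frac{\mu^2b^2}{L}\right\rfloor\asymp\frac{sr^{1/2}}{L^3}.
\]
In Lemma \ref{lem:hard}(a), take $\Xi$ to be the outer product of two independent uniform sign vectors. Then $H=\mu xy^\tran$, where $x$ and $y$ are independent and uniform among the vectors in $\{-1,0,1\}^N$ with $b$ nonzero entries. Let $H_t=\mu x_ty_t^\tran$, $t=1,\ldots,T$, be independent copies, with $H_T=H$. Let $M$ be $\sum_tH_t$, padded with zeros to size $(p-r)\times r$. Given $H+E$, we can again generate $M+E$.

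We first show that $\Pi_M$ is a limit of elements of $\cG_{\rm ob}(s)$. Regard the columns of $\eta M$ as vectors in $\mathbb R^p$ supported on the last $p-r$ coordinates. We form a list $w_1,\ldots,w_m$ containing all the nonzero ones. Each $w_i$ is to be a linear combination of at most $s-1$ vectors, taken from $e_{r+1},\ldots,e_p$ and $w_1,\ldots,w_{i-1}$. Using partial sums, a combination of $q$ available vectors takes at most $\lceil q/(s-2)\rceil$ places in the list. We build each $x_t$ from $b$ coordinate vectors. We then build the $N$ columns from the $x_t$, which involves $Tb$ terms in all. For large $p$,
\[
m\le 2Tb/(s-2)+T+N\le r/2 .
\]
So we can assign to each $w_i$ its own zero column of $M$, with index $z_i\le r$.

For $\zeta>0$, replace the generator $e_{z_i}$ of the range of $\Pi_M$ by $g_i=e_{z_i}+\zeta w_i$, for every $i$. The resulting subspace has dimension $r$, and its projection tends to $\Pi_M$ as $\zeta\to0$. If $w_i=\sum_{l>r}\alpha_le_l+\sum_{j<i}\beta_jw_j$, then
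\[
g_i-\sum_{j<i}\beta_jg_j=e_{z_i}-\sum_{j<i}\beta_je_{z_j}+\zeta\sum_{l>r}\alpha_le_l
\]
has at most $s$ nonzero entries. If column $l$ of $\eta M$ is $w_i$, its generator $e_l+w_i$ can be replaced by $e_l+w_i-g_i/\zeta=e_l-e_{z_i}/\zeta$. The remaining generators are coordinate vectors. These changes of basis are triangular, so the projection lies in $\cG_{\rm ob}(s)$. By Fatou's lemma, $\cR(\hat\Pi,\{\Pi_M\})\le\cR\{\hat\Pi,\cG_{\rm ob}(s)\}$.

Next, let $K$ be the $T\times T$ matrix with entries $\langle H_t,H_u\rangle$. Its diagonal entries equal $\mu^2b^2=\|H\|_F^2$, and its other entries have second moment $\mu^4(b^2/N)^2\le\mu^4$. By Markov's inequality, $\|K\|_2\le2\|H\|_F^2$ with probability at least $1-T^2/b^4=1-o(1)$. On this event $\|M\|_F^2\le2T\mu^2b^2\le\mu^2r^2$, and so $\|M^\tran M\|_F^2\le\mu^4n$.

Put $\rho=T\|H\|_F^2/800\asymp sr^{3/2}/L^5$, and suppose that $n\cR\{\hat\Pi,\cG_{\rm ob}(s)\}\le\rho/3600$ for infinitely many $p$. Take $\hat M$ from Lemma \ref{lem:embed}, and let $\Delta$ be the leading $N\times N$ submatrix of $\hat M-M$. The event
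\[
\mathcal E=\{\|K\|_2\le2\|H\|_F^2,\ \|\Delta\|_F^2\le\rho\}
\]
has probability at least $0.99-o(1)$. On it, $\sum_t\langle\Delta,H_t\rangle^2\le\|K\|_2\|\Delta\|_F^2\le2\rho\|H\|_F^2$. Both $\mathcal E$ and $\Delta$ are unchanged by permuting the $H_t$, so
\[
\EE\{\langle\Delta,H\rangle^21_{\mathcal E}\}\le2\rho\|H\|_F^2/T=\|H\|_F^4/400 .
\]
Thus, with probability at least $0.98-o(1)$, $\mathcal E$ holds and $|\langle\Delta,H\rangle|\le\|H\|_F^2/2$. Also $\rho\le\|H\|_F^4/(400L)$, because $T\le\|H\|_F^2/L$. Subtracting the known matrix $\sum_{t<T}H_t$ from the leading submatrix of $\hat M$ gives $\hat H=H+\Delta$, which then satisfies \eqref{eq:crude}. This contradicts Lemma \ref{lem:hard}.

(ii) The range of $\Pi^\perp$ is the solution set of $r$ linear equations, each in at most two variables. Join two variables when they occur in the same equation. Each connected component has at most $r+1$ variables, and on it the solutions form a space of dimension at most one. So $\Pi^\perp$ is a sum of rank-one projections with disjoint supports. Each contributes the size of its support to $D(\Pi^\perp)$, which is therefore at most $p$, and $\nu\le r+1$.

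Run Algorithm \ref{alg} with $G_t=2I-\hat\Sigma_t$, rank $p-r$ and $\kappa=1$. Then $G_t-\Pi^\perp=\Sigma-\hat\Sigma_t$ obeys \eqref{eq:conc}, so the proof of Theorem \ref{thm:upper} applies with $\Pi^\perp$ in place of $\Gamma$. Subtracting the output from $I$ gives the required estimator.

\subsection{Proof of Theorem \ref{thm:reg}}

By scaling, take $\sigma=1$. Let $M$ and $V$ be as in Section \ref{app:lower}, part (ii). Neither their construction nor \eqref{eq:claim} involves the sample size. Put
\[
B=\begin{pmatrix}\theta I_r\\ M\end{pmatrix}=\begin{pmatrix}\theta V\\ MV\end{pmatrix}V^\tran .
\]
Step 3 shows that $B\in\mathcal C_\theta$ with probability $1-o(1)$. From $M+E$ we can generate $B+E$. With an independent standard Gaussian matrix $E'$, the matrix $X(B+E)+(I-XX^\tran)^{1/2}E'$ then follows the regression model. The last $p-r$ rows of $\hat B$ estimate $M$ with error at most $\kappa\|X\hat B-XB\|_F$. By Markov's inequality, a prediction risk below $\rho/(100\kappa^2)$ for infinitely many $p$ would contradict \eqref{eq:claim}.

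\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:embed}}

\begin{proof}
Related ways of turning a noisy matrix into Gaussian samples appear in \citet{GMZ17} and \citet{BB19}. Let $Y=M+E$. Draw $X_1\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,2)$ entries, and put $F=\eta X_1/2$. Except with probability $e^{-n/2}$, we have $\|X_1\|_2\le3(2n)^{1/2}$ and hence $\|F\|_2\le1$. In that case set
\[
X_2=FY^\tran+(I-FF^\tran)^{1/2}E',
\]
with an independent standard Gaussian matrix $E'$. Given $X_1$, the matrix $X_2-FM^\tran$ has independent $\mathcal N(0,1)$ entries. Up to total variation $e^{-n/2}$, the rows of $(X_1,X_2)$ are therefore independent centred Gaussian vectors with covariance
\[
\Sigma'=\begin{pmatrix}2I&A^\tran\\ A&I+AA^\tran/2\end{pmatrix},\qquad A=\eta M .
\]

In the singular vectors of $A$, the matrix $\Sigma'-I-\Pi_M$ vanishes apart from one $2\times2$ block for each nonzero singular value $t$ of $A$, namely
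\[
\begin{pmatrix}1&t\\ t&t^2/2\end{pmatrix}-\frac1{1+t^2}\begin{pmatrix}1&t\\ t&t^2\end{pmatrix}.
\]
In absolute value its first diagonal entry is at most $t^2$, and its other entries are at most $t^2/2$. Hence
\[
\|\Sigma'-I-\Pi_M\|_F^2\le2\eta^4\|M^\tran M\|_F^2\le2\gamma/(81n).
\]
By \eqref{eq:kl} and Pinsker's inequality, our sample is within total variation $\gamma^{1/2}+e^{-n/2}$ of $n$ observations from $\mathcal N(0,I+\Pi_M)$.

The last display also shows that the lower left block of $\Pi_M/\eta$ is within Frobenius distance $1$ of $M$. Let $\hat M$ be the lower left block of $\hat\Pi/\eta$, computed on our sample. Then $\|\hat M-M\|_F\le1+3n^{1/2}\|\hat\Pi-\Pi_M\|_F$, and Markov's inequality gives the result.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}

\begin{proof}
We use the Gaussianization and cloning devices of \citet{MW15} and \citet{BBH18}. Let $\phi$ and $\psi$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(2^{1/2}\mu,1)$. The inequality $\psi(x)>2\phi(x)$ forces $x-2^{1/2}\mu>4L^{1/2}$, so $\int(\psi-2\phi)_+\le e^{-8L}\le p^{-8}$.

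Given the matrix of bits, replace each one by a draw from $\psi$. Replace each zero by a draw from the density proportional to $(2\phi-\psi)_+$, which can be sampled by rejection from $\phi$. A fair bit then becomes a variable within total variation $p^{-8}$ of $\mathcal N(0,1)$. Multiply the result entrywise by $\Xi$, call it $Y$, and set
\[
Y_1=2^{-1/2}(Y+E'),\qquad Y_2=2^{-1/2}(Y-E'),
\]
with an independent standard Gaussian matrix $E'$. Up to total variation $p^{-6}$, and conditionally on $(\Xi,\mathcal A,\mathcal B)$, the matrices $Y_1$ and $Y_2$ are independent. Each is distributed as $H+E$ when the biclique is planted, and as $E$ when it is not.

Suppose that \eqref{eq:crude} has probability at least $0.95$ for infinitely many $p$. Compute $\hat H$ from $(\Xi,Y_1)$, and reject the null hypothesis if
\[
\langle\hat H,Y_2\rangle>3L^{1/2}\|\hat H\|_F .
\]
Under the null this has probability at most $e^{-9L/2}+p^{-6}\le2p^{-4}$. Under the alternative, $\|H\|_F\ge20L^{1/2}$ for large $p$. On the event \eqref{eq:crude} we therefore have $\langle\hat H,H\rangle\ge\|H\|_F^2/2$ and $\|\hat H\|_F\le\|H\|_F^2/(10L^{1/2})$. So $\langle\hat H,Y_2\rangle/\|\hat H\|_F$ is conditionally normal with unit variance and mean at least $5L^{1/2}$. The power is at least $0.9$ for infinitely many $p$. In case (b) this contradicts Hypothesis \ref{hyp:pb}, since $a^2/N_1=b^2/N_2=1/L\to0$ and all sizes are polynomially related.

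In case (a), take a planted clique instance with $2N_1$ vertices and clique size $2b$. Split the vertices at random into two ordered halves, and apply the test to the edges between them. Do this $b^2$ times independently, and reject if any run rejects. Under the null, the rejection probability is at most $2b^2p^{-4}\to0$.

Under the alternative, a split divides the clique evenly with probability at least $1/(2b+1)$, because $b$ is the mode of the hypergeometric count. This probability does not depend on the graph or the clique. Given an even split, the matrix has the planted distribution of case (a). By Markov's inequality, with probability at least $0.8$ over the graph and its clique, a run with an even split rejects with probability at least $1/2$. The overall power is therefore at least $0.8-o(1)$, which contradicts Hypothesis \ref{hyp:pc}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berthet and Rigollet(2013)]{BR13}
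Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{Conference on Learning Theory}.

\bibitem[Bickel and Levina(2008)]{BL08}
Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.}, 36:2577--2604.

\bibitem[Bing et al.(2020)]{BBNW20}
Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.}, 48:2055--2081.

\bibitem[Brennan and Bresler(2019)]{BB19}
Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. In \emph{Conference on Learning Theory}.

\bibitem[Brennan and Bresler(2020)]{BB20}
Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In \emph{Conference on Learning Theory}. arXiv:2005.08099.

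\bibitem[Brennan et al.(2018)]{BBH18}
Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}.

\bibitem[Cai and Liu(2011)]{CL11}
Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:672--684.

\bibitem[Cai et al.(2013)]{CMW13}
Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.}, 41:3074--3110.

\bibitem[Coleman and Pothen(1986)]{CP86}
Coleman, T. F. and Pothen, A. (1986). The null space problem I. Complexity. \emph{SIAM J. Algebraic Discrete Methods}, 7:527--537.

\bibitem[Davis and Kahan(1970)]{DK70}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46.

\bibitem[Gao et al.(2017)]{GMZ17}
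Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.}, 45:2074--2101.

\bibitem[Goldberg and Jerrum(1995)]{GJ95}
Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148.

\bibitem[Ma(2013)]{Ma13}
Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.}, 41:772--801.

\bibitem[Ma and Wu(2015)]{MW15}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43:1089--1116.

\bibitem[Rohe and Zeng(2023)]{RZ23}
Rohe, K. and Zeng, M. (2023). Vintage factor analysis with Varimax performs statistical inference. \emph{J. R. Stat. Soc. B}, 85:1037--1060.

\bibitem[She(2017)]{She17}
She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika}, 104:97--110. arXiv:1403.6212.

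\bibitem[Vu and Lei(2013)]{VL13}
Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947.

\bibitem[Wang et al.(2016)]{WBS16}
Wang, T., Berthet, Q. and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. \emph{Ann. Statist.}, 44:1896--1930.

\bibitem[Warren(1968)]{W68}
Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178.

\bibitem[Zhang et al.(2014)]{ZWJ14}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{Conference on Learning Theory}.

\end{thebibliography}

\end{document}
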